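# Hardness of stochastic programming problems directly from satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage stochastic linear programming is ♯P-hard when the random parameters are independent, both for discrete distributions and for the uniform distribution on $[0,1]$. We prove both halves of this theorem of Dyer and Stougie with one linear program, which can be solved by inspection. Its expected value is an explicit affine function of the number of satisfying assignments of a Boolean formula. No hardness result for network reliability or for volumes is needed. A variant shows that multi-stage stochastic linear programming is PSPACE-hard when the number of stages is part of the input, even if the random parameters are independent fair coins that no decision influences.

## 1 Introduction

In a stochastic program some decisions have to be taken before all data are known. The two-stage linear problem with fixed recourse reads

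$$\max\{c^Tx+Q(x)\mid Ax\le b,\ x\ge 0\},$$

where

$$Q(x)=E[\max\{\mathbf q^Ty\mid Wy\le \mathbf h-\mathbf Tx,\ y\ge0\}]$$

is the *expected value function*. The entries of $\mathbf q$, $\mathbf h$ and $\mathbf T$ are constants or independent random variables. The input describes the distribution of each entry, so the scenarios are not listed.

The main theorem of Dyer and Stougie [4, Theorems 3.1 and 3.2] says that this problem is ♯P-hard for discrete distributions, and also when every random parameter is uniform on $[0,1]$. Their proof of the discrete half rests on Valiant's theorem that graph reliability is ♯P-hard [11]. Their original proof of the continuous half contained an error, found by Hanasusanto, Kuhn and Wiesemann [6]. It was repaired in [6] and in the erratum [5]. Both repairs go through the volume of the knapsack polytope, which was shown to be hard in [3]. Recently Buchheim [2, Theorem 9] gave a short proof from the volume of the order polytope. It relies on the theorem of Brightwell and Winkler [1] that counting linear extensions is ♯P-hard.

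Each of these proofs is the last link in a chain of reductions. We replace the chains by one reduction from counting satisfying assignments, which serves both halves. The idea is to sell the literals of a formula at random prices and to offer a reward for satisfying the formula. The reward is too small to pay for the dearer literal of any variable. A profit is therefore possible only if the cheaper literals happen to satisfy the formula, and fractional purchases do not change this.

Section 2 solves this linear program for fixed prices. Section 3 takes the expectation, which proves the theorem. From [4] we borrow the scaling of the second stage by a single first-stage variable, and the bisection on the cost of that variable.

In Section 4, which the main theorem does not need, the prices are revealed one at a time. This proves PSPACE-hardness of multi-stage problems when the number of stages is part of the input. Dyer and Stougie showed this for distributions that depend on earlier decisions, and conjectured it for the standard model treated here, in which they do not.

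Throughout, hardness refers to polynomial-time Turing reductions, boldface marks random data, and $s^+=\max\{s,0\}$.

## 2 Solution of the deterministic problem

We reduce from the basic ♯P-complete problem. Its completeness is the counting form of Cook's theorem (see [9, Chapter 18]).

**Definition 2.1** ♯SAT. *Given a formula $\varphi$ in conjunctive normal form with variables $v_1,\dots,v_n$, compute the number $N$ of its satisfying assignments.*

We regard a clause as a set of literals. Fix $x\ge0$ and $q\in[0,1]^n$. Give the literal $v_j$ the price $1-q_j$, and its negation the price $q_j$. Let $u_\ell\ge0$ be the amount bought of literal $\ell$. For $v_j$ and its negation we write these amounts as $u_j$ and $\bar u_j$. The constraints are

$$0\le t\le x,\qquad u_j+\bar u_j=t\quad(j=1,\dots,n),\qquad \sum_{\ell\in C}u_\ell\ge t\quad(C\text{ a clause of }\varphi),\tag{1}$$

and we maximize the *profit*

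$$\frac t2-\sum_{j=1}^n\big((1-q_j)u_j+q_j\bar u_j\big).\tag{2}$$

Let $\sigma(q)$ be the assignment that makes $v_j$ true exactly when $q_j\ge\frac12$. Call a literal *cheap* if it is true under $\sigma(q)$, and *dear* otherwise. The cheap literal of $v_j$ has price $m_j=\min\{q_j,1-q_j\}$. Every dear literal has price at least $\frac12$.

**Lemma 2.1** *The maximum profit is $x\,(\frac12-\sum_jm_j)^+$ if $\sigma(q)$ satisfies $\varphi$, and $0$ otherwise.*

PROOF. Suppose that $\sigma(q)$ violates a clause. All literals of that clause are dear, and (1) makes us buy a total amount of at least $t$ of them. This costs at least $t/2$, so the profit is at most $0$. The zero solution attains $0$.

Suppose that $\sigma(q)$ satisfies $\varphi$. Since $u_j+\bar u_j=t$, every feasible purchase costs at least $t\sum_jm_j$. Buying an amount $t$ of each cheap literal, and nothing else, is feasible and costs exactly that. The profit is then $t(\frac12-\sum_jm_j)$, which is largest at $t=0$ or $t=x$. □

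## 3 Complexity of two-stage problems

In (2) each $q_j$ occurs in two cost coefficients, whereas the model asks for independent coefficients. We therefore add variables $z_j=x+u_j-\bar u_j$. They are automatically non-negative, since $\bar u_j\le x$. Our two-stage problem, with a rational parameter $c$, is

$$\max\{-cx+Q(x)\mid 0\le x\le1\},\tag{3}$$

$$Q(x)=E\Big[\max\Big\{\frac t2+\sum_{j=1}^n(\mathbf q_jz_j-u_j)\ \Big|\ (1),\ \ z_j=x+u_j-\bar u_j\ \ \forall j,\ \ u,\bar u,z\ge0\Big\}\Big].$$

Writing each equation as two inequalities gives the form of Section 1. The only random entries are $\mathbf q_1,\dots,\mathbf q_n$, and each occurs once. Substituting for $z_j$ shows that the second-stage objective equals the profit (2) plus $x\sum_j\mathbf q_j$.

Let the $\mathbf q_j$ be independent, and either all uniform on $\{0,1\}$ or all uniform on $[0,1]$. Replacing one $\mathbf q_j$ by $1-\mathbf q_j$ preserves the distribution, leaves $\mathbf m_1,\dots,\mathbf m_n$ unchanged, and almost surely flips the value of $v_j$ in $\sigma(\mathbf q)$. Hence $\sigma(\mathbf q)$ is a uniformly random assignment, independent of $(\mathbf m_1,\dots,\mathbf m_n)$. Lemma 2.1 now gives

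$$Q(x)=\Big(\frac n2+\delta N\Big)x,\qquad\text{where}\quad \delta=2^{-(n+1)}\,E\Big[\Big(1-\sum_{j=1}^n2\mathbf m_j\Big)^+\Big].\tag{4}$$

It remains to compute $\delta$, which does not depend on the clauses.

### 3.1 Discrete distributions

**Theorem 3.1** *In two-stage stochastic linear programming it is ♯P-hard to evaluate $Q$, to compute the optimal value, and to find an optimal first-stage decision. This holds even if there is one first-stage variable and the only random parameters are independent cost coefficients, uniform on $\{0,1\}$.*

PROOF. Here all $\mathbf m_j$ are $0$, so $\delta=2^{-(n+1)}$. By (4), $N=(Q(1)-n/2)/\delta$. Moreover $Q(1)$ is the optimal value of (3) for $c=0$. This proves the first two claims.

For the third, take $c=n/2+\delta(k+\frac12)$ with $k$ an integer. The objective of (3) becomes $\delta(N-k-\frac12)x$. Its unique maximizer is $x=1$ if $N>k$, and $x=0$ otherwise. As $0\le N\le2^n$, bisection on $k$ finds $N$ from at most $n+1$ optimal decisions. □

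### 3.2 Continuous distributions

**Theorem 3.2** *The three tasks of Theorem 3.1 are also ♯P-hard if there is one first-stage variable and the only random parameters are independent cost coefficients, uniform on $[0,1]$.*

PROOF. Now the $2\mathbf m_j$ are independent and uniform on $[0,1]$. The expectation in (4) is the volume under the graph of $(1-\sum_jr_j)^+$ over $[0,1]^n$. That region is the unit simplex in $\mathbb R^{n+1}$, so

$$\delta=\frac1{2^{n+1}(n+1)!}.$$

This number is computable in polynomial time, and the rest of the preceding proof applies unchanged. □

Three additions to both theorems can be read off.

- For $x\in\{0,1\}$ the optimal solutions in Lemma 2.1 are integral, and so are the $z_j$. Hence the theorems also hold when all decision variables must be integers.
- Since $N$ is an integer, it is already ♯P-hard to approximate $Q(1)$ with absolute error below the exponentially small bound $\delta/2$. Hardness at high accuracy was shown in [6].
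- For $c=0$ all deterministic data lie in $\{0,\pm1,\frac12\}$. Evaluating $Q$ and computing the optimal value are therefore ♯P-hard in the strong sense. For continuous distributions and fixed recourse, strong hardness is due to Buchheim [2].

## 4 Complexity of multi-stage problems

A multi-stage linear problem has stages $0,1,\dots,S$. In stage $s$ the data of that stage are revealed, and a vector $y^s\ge0$ is chosen subject to linear constraints on $y^{s-1}$ and $y^s$. The data of stage $0$ are deterministic. A *policy* specifies each $y^s$ as a function of the data revealed so far. The aim is to maximize the expectation of a linear objective over all policies. We reduce from the following PSPACE-complete problem ([10], see also [9, Chapter 19]).

**Definition 4.1** QUANTIFIED SATISFIABILITY. *Given a formula $\varphi$ in conjunctive normal form whose variables $v_1,\dots,v_n$ are quantified in this order, each existentially or universally, decide whether the resulting sentence is true.*

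Following Papadimitriou [8], we let a coin play the universal variables. For $\tau\in\{0,1\}^n$ let $p(\tau)$ be $1$ if $\tau$ satisfies $\varphi$, and $0$ otherwise. For $\tau\in\{0,1\}^{j-1}$ with $1\le j\le n$ let

$$p(\tau)=\begin{cases}\max\{p(\tau0),p(\tau1)\}&\text{if $v_j$ is existential,}\\ \frac12\big(p(\tau0)+p(\tau1)\big)&\text{if $v_j$ is universal.}\end{cases}$$

Write $p_0$ for the value of $p$ at the empty string. By backward induction, $p_0=1$ if the sentence is true, and $p_0\le1-2^{-n}$ if it is false.

**Theorem 4.1** *In multi-stage stochastic linear programming, with the number of stages part of the input, it is PSPACE-hard to compute the optimal value and to find an optimal initial decision. This holds even if the only random parameters are independent cost coefficients, uniform on $\{0,1\}$ regardless of the decisions.*

PROOF. We keep the prices and the profit (2), but reveal $\mathbf q_j$ only in stage $j$, for $j=1,\dots,n$. All variables are non-negative. In stage $0$ we choose $t_0=x\le1$. In stage $j-1$, before seeing $\mathbf q_j$, we reserve *capacities* $a_j,\bar a_j$ for the two literals of $v_j$, subject to

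$$a_j+\bar a_j=t_{j-1},\qquad\text{and}\quad a_j=\bar a_j\ \text{ if $v_j$ is universal.}$$

In stage $j$ we buy these literals, subject to

$$u_j\le a_j,\qquad \bar u_j\le\bar a_j,\qquad t_j=u_j+\bar u_j.$$

Thus $x=t_0\ge t_1\ge\dots\ge t_n$. In stage $n$ we also choose $t\le t_n$, subject to the clause constraints of (1). Buying nothing is always feasible. We claim that, for given $x$, the maximum expected profit is $2^{-(n+1)}p_0x$.

Fix any policy. Cheap literals now have price $0$, and dear ones have price $1$. Let $d_j$ be the amount bought of the dear literal of $v_j$, and let $D=\sum_jd_j$. The profit is $t/2-D$. Let $b_j$ be the capacity of the cheap literal of $v_j$, so that $t_j\le b_j+d_j$. Put $p_j=p(\mathbf q_1\dots\mathbf q_j)$.

Given $\mathbf q_1\dots\mathbf q_{j-1}=\tau$, the capacities $a_j,\bar a_j$ are fixed. For either quantifier,

$$2E[p_jb_j\mid\tau]=p(\tau1)a_j+p(\tau0)\bar a_j\le p(\tau)t_{j-1}.$$

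Since $0\le 2^{j-n}p_j\le1$, it follows that

$$2^{j-n}E[p_jt_j]\le2^{j-1-n}E[p_{j-1}t_{j-1}]+E[d_j].$$

Summing over $j$ gives $E[p_nt_n]\le2^{-n}p_0x+E[D]$.

We also have $t\le p_nt_n+D$. If $p_n=1$, this follows from $t\le t_n$. If $p_n=0$, some clause contains only dear literals, so $t\le D$. Therefore $E[t]\le2^{-n}p_0x+2E[D]$, and the expected profit is at most $2^{-(n+1)}p_0x$.

To attain this bound, give all the capacity of each existential variable to one literal whose branch has the largest value of $p$. Buy each cheap literal up to its capacity, buy no dear literal, and take $t=p_nt_n$. This is feasible: if $p_n=1$, every clause contains a cheap literal, bought in an amount $t_j\ge t_n$. For this policy $D=0$ and $2E[p_jt_j]=E[p_{j-1}t_{j-1}]$, so $E[t]=2^{-n}p_0x$. The claim follows.

To obtain the standard form, add $z_j=x+u_j-\bar u_j\ge0$ in stage $j$. As in Section 3, use the objective $-cx+t/2+\sum_j(\mathbf q_jz_j-u_j)$. Let each stage carry one copy of each of the $O(n)$ earlier decisions, so that constraints link only consecutive stages. The program has polynomial size, and for given $x$ its value is

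$$\Big(\frac n2+2^{-(n+1)}p_0-c\Big)x.$$

Take $c=n/2+2^{-(n+1)}(1-2^{-(n+1)})$. If the sentence is true, the optimal value is positive and every optimal policy has $x=1$. If it is false, the optimal value is $0$ and every optimal policy has $x=0$. □

Distributions that ignore the decisions are a special case of decision-dependent ones. So Theorem 4.1 contains [4, Theorem 4.1], and it proves the conjecture made there about the standard model. We know of no earlier proof of that conjecture.

## 5 Postlude

The proof of the two-stage theorem consists of Lemma 2.1, a symmetry, and the volume of a simplex. Its only input from complexity theory is the hardness of ♯SAT. For discrete distributions the reduction in [4] is short as well, and the gain is that the hardness of graph reliability is no longer needed. For continuous distributions two steps disappear: proving that some volume is hard to compute, and recovering that volume from expected values.

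The closest earlier idea that we know is in [2, Section 2]. There Buchheim counts independent sets by cutting congruent triangles from the corners of a regular $2^n$-gon. In our construction the maximum profit, as a function of $q$, is supported on congruent simplices at the satisfying corners of the unit cube. His construction needs an extended formulation of the polygon and an analysis of rounding errors. In return it gives hardness with a single random variable. The results in [2] and [6] also cover second stages with a bounded number of constraints, with costs that are affine functions of the random variables. Our reduction does not give these refinements.

The capacities in Section 4 follow the classical device of describing a randomized policy by the masses that it sends along its actions, as in Manne [7]. The truth values themselves are supplied by the coins, which is why no integer variables are required.

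## References

[1] G. Brightwell and P. Winkler. Counting linear extensions. *Order*, 8:225–242, 1991.

[2] C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, version of October 2026.

[3] M. E. Dyer and A. M. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing*, 17:967–974, 1988.

[4] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106:423–432, 2006.

[5] M. Dyer and L. Stougie. Erratum to: Computational complexity of stochastic programming problems. *Mathematical Programming*, 153:723–725, 2015.

[6] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159:557–569, 2016.

[7] A. S. Manne. Linear programming and sequential decisions. *Management Science*, 6:259–267, 1960.

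[8] C. H. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 31:288–301, 1985.

[9] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[10] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proceedings of the Fifth ACM Symposium on Theory of Computing*, pages 1–9, 1973.

[11] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8:410–421, 1979.
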